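# On the Cost of Verifying Low-Variance Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** FruitChain lowers the variance of mining rewards by paying for many easy puzzles, called fruits. Stouka and Zacharias [CSF 23] observed that miners also pool in order to share verification costs, including the cost of validating fruits. The two incentives are linked: a miner needs about $\rho^{-2}$ fruits to reach relative standard deviation $\rho$, and all other miners must validate them. We ask how much verification low variance really requires.

We work in the random oracle model, where only oracle queries are charged. We construct a non-interactive payment scheme with relative deviation $\rho$ whose receipts are verified with $O(\log^4(1/\rho))$ queries. The scheme is *tight*: up to a negligible additive term, no strategy is paid in expectation for more queries than it makes. In particular, there is a proof of work that takes exactly $T$ queries, is verified with $O(\log^4T)$ queries, and admits no shortcut in expectation. Conversely, every tight scheme that pays for $T\ge1/\rho$ queries with deviation $\rho$ needs $\Omega(\log(1/\rho))$ verification queries.

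The scheme can replace fruit rewards. Assuming liveness of the ledger, and charging only for hashing, the resulting protocol is an approximate equilibrium with virtual payoffs against coalitions of all parties but one. Our constants are large, and the improvement is asymptotic.

## 1 Introduction

In a Proof-of-Work (PoW) blockchain such as Bitcoin, a small miner is paid rarely, so it joins a pool to obtain a steady income. The FruitChain protocol of Pass and Shi [2] is designed to remove this motive. Using the 2-for-1 technique of [4], every hash is also a ticket in an easier lottery. The winning tickets, called *fruits*, are recorded in the ledger and rewarded.

Stouka and Zacharias [1] study a second motive for pooling. They assign a cost to each procedure that a miner runs before it can start hashing, and point out that a pool pays these costs only once. One such procedure, their *fruit set oracle*, validates the fruits of all miners.

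The work behind this oracle grows as the variance falls. If each hash is a fruit with probability $p_f$, then the effort needed to mine $k$ fruits has relative standard deviation $\sqrt{(1-p_f)/k}$. Making incomes ten times steadier thus takes about a hundred times more validation. In other words, FruitChain weakens one reason for pooling by strengthening the other. This raises the following question.

> *If miners must not be able to overcharge for their work, how much verification does a given variance require?*

*Our results.* We show that the answer is polylogarithmic. We count random oracle queries only. We call a scheme *tight* if no strategy's expected payment exceeds its expected number of queries by more than a negligible amount.

1. We construct a tight, non-interactive scheme with relative deviation $\rho$ and $O(\log^4(1/\rho))$ verification queries (Theorem 1 and Corollary 1). This holds for every sufficiently small $\rho$ and, up to a factor of three, every amount of work $T\ge1/\rho$. At the extreme, the honest miner makes exactly $T$ queries, is paid $T$ except with probability $O(T^{-2})$, and is checked with $O(\log^4T)$ queries.

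2. We prove that every tight scheme with $T\ge1/\rho$ needs $(\frac14-o(1))\log(1/\rho)$ verification queries (Theorem 2). So the trade-off is determined up to the exponent of the logarithm.

3. We add the scheme to FruitChain in such a way that every query remains a fruit and block mining attempt. Assuming liveness, the protocol is an approximate equilibrium with virtual payoffs (EVP) against $n-1$ of the $n$ parties, for the utility "rewards minus hashing cost" (Theorem 3).

*Other related work.* Back [6] raised the problem of PoW with a fixed solving cost. Bobtail [5], like FruitChain, obtains relative variance $\Theta(1/k)$ from $k$ verified solutions.

The closest construction is Coelho's [7], recently used for consensus in [8]. The miner builds a Merkle tree and opens $k$ leaves that are determined by the root. The honest cost $T$ is fixed, but the scheme is not tight. A miner can fabricate a $1/k$ fraction of the leaves and cheaply redraw the challenge until it misses them, which saves $\Omega(T/k)$ queries for large $T$. Approximate lower bound arguments [9] also need a gap between the work done and the work certified, and their size grows inversely with this gap. To our knowledge, all earlier non-interactive schemes in this model need verification polynomial in $1/\rho$ to bring both the deviation and the relative gain from cheating below $\rho$.

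SmartPool [10] verifies a batch of shares by sampling and makes cheating unprofitable in expectation, in the spirit of rational proofs [11]. We adopt this criterion. However, SmartPool takes its samples from a later block, so it needs randomness that the claimant cannot redraw. The chain does not provide this against the $n-1$ colluding parties of [1, 3], particularly when blocks carry no reward. Our receipts use no external randomness.

Döttling et al. [12] and Mahmoody et al. [13] rule out nearly optimal proofs of sequential work by answering some of the solver's queries with invented values. The same argument shows that a miner can always skip an $\Omega(1/k)$ fraction of the work and pass with constant probability. This is why tightness is defined in expectation. Our lower bound combines their idea with rewinding.

Our construction starts from Coelho's tree and from the known idea of making a challenge expensive to redraw (cf. [14]). The new ingredient is a way to make it expensive without making the honest cost random.

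## 2 Framework

### 2.1 Notation

The security parameter is $\kappa$, and $\log$ is the binary logarithm. We write $E[X]$ for the mean of $X$ and $1_A$ for the indicator of an event $A$.

All algorithms have classical access to a random oracle $H$, whose output length is fixed by the scheme. Each query costs one unit, and other computation is free. Payments are measured in the same unit.

### 2.2 Payment Schemes

**Definition 1.** A *payment scheme* with integer *face value* $T$ and *verification cost* $k$ consists of two algorithms.

- $\mathsf{Mine}^H(id)$ makes $\tau\le2T$ queries and outputs a *receipt* $\pi$ for the identifier $id$.
- $\mathsf{Verify}^H(id,\pi)$ is deterministic, makes at most $k$ queries, and outputs a payment $V\ge0$.

The scheme has *deviation at most $\rho$* if, for every $id$, an honest run satisfies
$$E[(\tau-T)^2]\le\rho^2T^2\qquad\text{and}\qquad E[(V-T)^2]\le\rho^2T^2 .$$

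Each identifier is paid at most once, but a miner may work on many identifiers at the same time.

**Definition 2.** A scheme is *$(Q,\eta)$-tight* if the following holds for every adversary that makes at most $Q$ queries and outputs at most $Q$ pairs $(id_i,\pi_i)$ with distinct identifiers:
$$E\Big[\sum_i\mathsf{Verify}^H(id_i,\pi_i)\Big]\le E[\text{number of queries of the adversary}]+\eta .$$

## 3 The Basket Scheme

### 3.1 Overview of the Scheme

The miner finds easy PoW solutions, called *shares*, and arranges them in a Merkle tree. Skipping part of the tree is unprofitable only if an unfavourable challenge is expensive to replace. Deriving the challenge from one hard puzzle would achieve this, but the time needed to solve that puzzle is random.

We therefore reverse the role of the challenge. By default, *every* leaf must be opened. After fixing the root, the miner mines a fixed number of further shares. A few of them turn out to be *cutters*, and each cutter excuses some random branches from being opened. Together, the cutters excuse all but a few leaves. Hiding a cutter never helps a miner to avoid opening a leaf, and finding an extra one takes extra work.

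The further shares must be audited as well. They form the leaves of a second tree, of half the size, which is treated in the same way. The recursion ends with a tree that is small enough to open completely. We call the sequence of trees a *basket*.

Cutters deter small omissions. An ordinary spot check, as in [7], deters large ones.

### 3.2 Parameterization and Basic Concepts

Let $D\ge32$ be a power of two, and set
$$K=128D^2,\qquad b=\log K,\qquad h_0=b+\log D,\qquad\gamma=D^{-2}.$$
The scheme is further parameterized by a height $\ell$ with $h_0\le\ell<D$, and by a share probability $p_s=2^{-\nu}$, where $\nu\ge0$ is an integer. Define
$$W_h=\sum_{j=h_0}^h(2^{j+1}-1),\qquad W=W_\ell,\qquad T=W/p_s .$$

*Contexts and tags.* For $h_0\le h\le\ell$, a *context of height $h$* is a tuple $c=(id,r_\ell,\dots,r_{h+1})$, where the $r_j$ are $\kappa$-bit strings. For $h=\ell$, this is just $(id)$. If $h>h_0$, the *children* of $c$ are the contexts $(c,r)$, which have height $h-1$.

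The *nodes* of $c$ are the binary strings of length at most $h$. The *depth* of a node is its length, and the *leaves* are the nodes of depth $h$. A *tag at node $v$ of $c$* is $(c,v)$ if $v$ is a leaf. Otherwise, it is any tuple $(c,v,x_0,x_1)$ with $x_0,x_1\in\{0,1\}^\kappa$.

*Shares.* An oracle input consists of a tag and an arbitrary string $aux$, encoded unambiguously. An input together with its output is a *share* if the first $\nu$ output bits are zero. The remaining output is the *value* of the share, and it has four disjoint fields:

- a $\kappa$-bit *label*;
- a $D$-bit *ticket*;
- a pair $(\xi,\zeta)$ of elements of $GF(2^D)$;
- $K$ *sample strings* of $D$ bits each.

**Definition 3 (Opening).** An *opening* of a leaf $u$ of $c$ to $r$ consists of one share at each prefix of $u$ in $c$, subject to two conditions. The share at the empty prefix has label $r$. For each prefix $v\|i$, where $i\in\{0,1\}$, the label of the share at $v\|i$ equals the entry $x_i$ in the tag of the share at $v$.

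For $h>h_0$, set
$$a_h=2D/2^h,\qquad s_h=\lceil(\ln2)/a_h\rceil .$$
Note that $a_h\le1/(128D^2)$ and $s_h\le1/a_h=2^{h-1}/D$. Hence we can fix disjoint sets $G_{h,d}\subseteq\{0,1\}^{h-1}$ of size $s_h$, for $d=b+1,\dots,h$.

**Definition 4 (Cutting and sampling).** Let $c$ have height $h>h_0$, and let $c'$ be a child of $c$.

1. A share at a leaf of $c'$ in $G_{h,d}$ is a *cutter* if its ticket, read as an integer, is less than $2^Da_h/\gamma$.
2. Such a cutter *cuts* a node $v$ of $c$ of depth $d$ if $\xi v+\zeta$ begins with $2\log D$ zeros. Here $v$ is padded to $D$ bits and read in $GF(2^D)$.
3. A set of shares *cuts off* a node if one of them cuts that node or a prefix of it.
4. A share at the leaf $0^{h-1}$ of $c'$ *samples* the $K$ leaves of $c$ given by the first $h$ bits of its sample strings.

A share with a uniform value at a leaf in $G_{h,d}$ is a cutter with probability $a_h/\gamma$. Given that it is a cutter, it cuts each node of depth $d$ with probability $\gamma$, pairwise independently. In particular, it cuts off any fixed leaf of $c$ with probability exactly $a_h$.

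### 3.3 Scheme Description

Let $k=650D^4$, and write $c_h=(id,r_\ell,\dots,r_{h+1})$.

> **$\mathsf{Mine}(id)$.**
>
> 1. For $h=\ell,\dots,h_0$, mine one share at every node of $c_h$, from the leaves to the root. The tag at an inner node contains the labels of the shares at its two children. Each share is mined by trying new strings $aux$. Let $r_h$ be the label of the share at the root.
> 2. If step 1 is not finished after $2T$ queries, abort and output an invalid receipt.
> 3. Output $r_\ell,\dots,r_{h_0}$ and a set $P$ of shares. The set $P$ contains all shares of $c_{h_0}$. For every $h>h_0$, it also contains all cutters of $c_{h-1}$, the share at $0^{h-1}$ of $c_{h-1}$, and the openings of those leaves of $c_h$ that are sampled or not cut off.
>
> **$\mathsf{Verify}(id,\pi)$.** Output $T$ if all of the following hold, and $0$ otherwise.
>
> 1. $|P|\le k$, and each input–output pair in $P$ is a share. This takes one query per pair.
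> 2. $P$ contains an opening to $r_{h_0}$ of every leaf of $c_{h_0}$.
> 3. For every $h>h_0$:
>    - (a) $P$ contains a share at $0^{h-1}$ of $c_{h-1}$, and an opening to $r_h$ of every leaf that this share samples.
>    - (b) At each depth, at most $4K$ nodes of $c_h$ are not cut off by the shares of $P$ in $c_{h-1}$.
>    - (c) $P$ contains an opening to $r_h$ of every leaf of $c_h$ that these shares do not cut off.

The verifier lists the remaining nodes depth by depth and stops as soon as check 3(b) fails. Its running time is therefore polynomial in $D$ and the length of the receipt.

## 4 The Basket Scheme as a Tight Proof of Work

**Theorem 1.** *The basket scheme has face value $T$, verification cost $650D^4$, and the following properties.*

*(i) An honest receipt is accepted except with probability at most $4D^22^{-D}$.*

*(ii) $E[(\tau-T)^2]\le T^2(1-p_s)/W$. In particular, $\tau=T$ when $p_s=1$.*

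*(iii) For every $Q$, the scheme is $(Q,\,2DTQ^32^{-\kappa})$-tight.*

*Proof.* We begin with two claims about cutting. Fix $h>h_0$, and write $a=a_h$ and $s=s_h$, so that $\ln2\le sa\le\ln2+a$. A *full family* consists of one independent uniform value at each leaf in $\bigcup_dG_{h,d}$.

**Claim 1.1.** *Let $Z_d$ be the number of nodes of depth $d$ that a full family does not cut off. Then $\Pr[Z_d>4K]\le2^{1-D}$.*

*Proof of Claim 1.1.* For $d\le b$ we have $Z_d\le K$. For $d>b$, start from the $2Z_{d-1}$ children of the remaining nodes, and apply the $s$ values at $G_{h,d}$ one at a time. Let $z$ and $z'$ be the numbers of remaining nodes before and after one step.

Suppose that $z\ge D^2$. Given that the value is a cutter, the fraction $f$ that it removes has $E[f]=\gamma$. By pairwise independence, $E[f^2]\le\gamma^2+\gamma/z\le2\gamma^2$. Hence
$$E[(1-f)^D]\le1-D\gamma+D^2\gamma^2=1-\gamma(D-1).$$
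A cutter occurs with probability $a/\gamma$. If instead $z<D^2$, we simply use $z'\le z$. In both cases,
$$E[z'^D\mid z]\le(1-a(D-1))\,z^D+aD^{2D+1}.$$
Iterating over the $s$ steps, and using $\ln2\le sa\le1$ and $D^{2D+1}\le K^D$, we get
$$E[Z_d^D]\le2^{-(D-1)}2^DE[Z_{d-1}^D]+K^D=2E[Z_{d-1}^D]+K^D .$$
Since $Z_b=K$, it follows that $E[Z_d^D]\le2^{D+1}K^D$. Markov's inequality gives the claim. ⊣

So few leaves remain. The next claim shows that any set fixed in advance nevertheless has a fair chance of containing one of them.

**Claim 1.2.** *Let $F\subseteq\{0,1\}^h$ be nonempty. With probability at least $\min\{\frac14,16a|F|\}$, some leaf of $F$ is not cut off by a full family.*

*Proof of Claim 1.2.* A given node of depth $d>b$ is not cut with probability
$$\theta=(1-a)^s\ge e^{-sa/(1-a)}\ge\tfrac12e^{-2a}.$$
Two distinct nodes of depth $d$ both avoid being cut with probability
$$(1-2a+a\gamma)^s\le\theta^2e^{sa\gamma/(1-a)^2}\le\theta^2e^\gamma .$$
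Different depths are independent.

Let $m=h-b$, and let $X$ count the leaves of $F$ that are not cut off. Then $E[X]=|F|\theta^m$. If two leaves have exactly $j$ common prefixes of depth greater than $b$, both are counted with probability at most $\theta^{2m-j}e^{1/D}$. For a fixed first leaf and $j\ge1$, there are at most $2^{m-j}$ such second leaves. Therefore,
$$E[X^2]\le e^{1/D}\theta^{2m}\Big(|F|^2+|F|\sum_{j=1}^m2^{m-j}\theta^{-j}\Big)\le2E[X]^2\Big(1+\frac{D2^m}{|F|}\Big),$$
where we used $e^{1/D+2aD}\le2$. Since $D2^m=1/(64a)$, we conclude that
$$\Pr[X>0]\ge\frac{E[X]^2}{E[X^2]}\ge\tfrac14\min\{1,64a|F|\}.\qquad\dashv$$

*Parts (i) and (ii).* Without the abort, $\tau$ is a sum of $W$ independent geometric variables. Its mean is $T$ and its variance is $T^2(1-p_s)/W$. Truncation at $2T$ can only decrease $|\tau-T|$, which proves (ii).

By the Chernoff bounds (Appendix A), an abort has probability at most $e^{-W/4}\le2^{-D}$. In the run without the abort, the values of the shares are independent and uniform. Each $G_{h,d}$ yields at most $D^2$ cutters in expectation, so it yields more than $2D^2$ with probability at most $e^{-D^2/3}\le2^{-D}$.

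There are fewer than $D^2$ pairs $(h,d)$. By Claim 1.1, except with probability $4D^22^{-D}$, there is no abort, no set $G_{h,d}$ yields more than $2D^2$ cutters, and check 3(b) passes. In that case, each $h>h_0$ contributes at most $2D^3+1+5KD\le643D^3$ shares to $P$, and $h_0$ contributes at most $256D^3$. Thus $|P|\le k$, and the receipt is accepted.

*Part (iii).* We first study an idealized *share game*. The adversary makes a bounded number of *calls*. Each call names a tag and returns a share with this tag and a fresh uniform value.

A call is *repeated* if an earlier call was made at the same node of the same context. For a context $c$, define at the end of the game:

- $M(c)$, the number of nodes of $c$ at which a call was made;
- $R(c)$, the number of repeated calls in $c$;
- $S(c)$, the number of calls in $c$ and all its descendants.

A child $c'=(c,r)$ *starts* with the first call in $c'$ or in a descendant of $c'$. Let $F(c')$ be the set of leaves of $c$ that have no opening to $r$ among the shares obtained before this call. If $c'$ never starts, let $F(c')=\emptyset$.

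Suppose that $c$ has height $h$ and that $c'$ starts. If no call was made at some node of $c$, then all leaves below that node lie in $F(c')$. The nodes whose leaves all lie in $F(c')$ form disjoint full subtrees, so there are at most $2|F(c')|$ of them. Hence
$$M(c)+2|F(c')|\ge2^{h+1}-1.\tag{1}$$

We say that $c'$ is *cleared* if both of the following hold:

- some share at $0^{h-1}$ of $c'$ samples no leaf of $F(c')$;
- the shares in $c'$ cut off every leaf of $F(c')$.

By (1), the adversary has saved at most $2|F(c')|$ calls in $c$. The next claim says that, in expectation, it wastes at least as many calls on repetitions and failed attempts in $c'$.

**Claim 1.3.** *Let $c'$ be a child context, and let $C$ be the event that $c'$ is cleared. Then*
$$E\big[R(c')+M(c')1_{\neg C}\big]\ge2E\big[|F(c')|\,1_C\big].$$

*Proof of Claim 1.3.* Condition on the adversary's coins and on a history after which its next call starts $c'$. Then $F=F(c')$ is fixed, and we may assume that it is nonempty. Let $h$ be the height of the parent of $c'$. Write $a=a_h$, $R=R(c')$, $M=M(c')$ and $\Lambda=R+M1_{\neg C}$. We must show that $E[\Lambda]\ge2|F|\Pr[C]$.

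**Case 1:** $a|F|>1/32$. Then $|F|/2^h>1/(64D)$. So a call at $0^{h-1}$ samples no leaf of $F$ with probability at most $e^{-K/(64D)}=e^{-2D}$. If $N_0$ is the number of calls at this leaf, then $\Pr[C]\le e^{-2D}E[N_0]$. Moreover, $\Lambda\ge N_0-1_C$. Since $2|F|\le2^D$,
$$E[\Lambda]\ge(e^{2D}-1)\Pr[C]\ge2|F|\Pr[C].$$

**Case 2:** $a|F|\le1/32$. A *first call* is a non-repeated call at a leaf of $c'$ in $\bigcup_dG_{h,d}$. We may draw the answers to all possible first calls in advance, as a full family that is hidden from the adversary.

Let $L=1/(2a)$, which is an integer. For $1\le j\le L$, let $\Gamma_j$ be the event that a $j$-th first call is made and the preceding $j-1$ first calls cut off at most $|F|/2$ leaves of $F$. These events are decreasing in $j$, and $\Gamma_j$ is decided before the $j$-th first call is answered. Put $J=\sum_{j\le L}1_{\Gamma_j}$, so that $J\le\min\{L,M\}$.

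We first bound $\Pr[C]$. For each call in $c'$, count the leaves of $F$ that its share cuts off. Let $X_1$ be the sum of these counts over the initial $J$ first calls, and let $X_2$ be their sum over the repeated calls. Then
$$E[X_1]=a|F|E[J]\qquad\text{and}\qquad E[X_2]\le a|F|E[R].$$
If $J<L$ and $X_1\le|F|/2$, then no further first call was made, so $C$ requires $X_2\ge|F|/2$. Applying Markov's inequality to $J$, $X_1$ and $X_2$, we get
$$\Pr[C]\le4aE[J]+2aE[R].\tag{2}$$

Next, let $A$ be the event that some leaf of $F$ is not cut off by the full family, including its unrevealed values. Consider a history in $\Gamma_j$, just before the $j$-th first call is answered. At least $|F|/2$ leaves of $F$ are not cut off by the revealed values of the family. The unrevealed values are independent and uniform, so they are distributed as a subfamily of a fresh full family. By Claim 1.2, the conditional probability of $A$ is at least $\min\{\frac14,8a|F|\}=8a|F|$. Summing over $j$,
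$$E[J1_A]\ge8a|F|E[J].\tag{3}$$

On $A$, let $u$ be the lexicographically first leaf of $F$ that the family does not cut off. For $C$ to occur, a repeated call must cut off $u$. Given the whole family and the history, each repeated call does so with probability at most $a$. Hence
$$\Pr[A\cap C]\le aE[R].\tag{4}$$

Finally, $M1_{\neg C}\ge J1_A-L1_{A\cap C}$. By (3), (4), the bound $4a|F|\le\frac12$, and (2),
$$E[\Lambda]\ge8a|F|E[J]+\tfrac12E[R]\ge2|F|\big(4aE[J]+2aE[R]\big)\ge2|F|\Pr[C].\qquad\dashv$$

A context of height $h_0$ is *complete* if a call was made at each of its nodes. A context of greater height is *complete* if it has a child that is both complete and cleared. Further calls cannot destroy either property.

**Claim 1.4.** *For every adversary in the share game and every $id$,*
$$W\Pr[(id)\text{ is complete}]\le E[S((id))].$$

*Proof of Claim 1.4.* Let $I(c)$ be the indicator that $c$ is complete. We prove by induction on the height $h$ of $c$ that
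$$E[S(c)]\ge E\big[R(c)+W_hI(c)+M(c)(1-I(c))\big].\tag{5}$$
For $h=h_0$, we have $S(c)=R(c)+M(c)$, and $M(c)=W_{h_0}$ when $c$ is complete.

Let $h>h_0$, let $c'$ be a child of $c$, and let $C$ be the event that $c'$ is cleared. Since $M(c')\le W_{h-1}$,
$$W_{h-1}I(c')+M(c')(1-I(c'))\ge W_{h-1}I(c')1_C+M(c')1_{\neg C}.$$
The induction hypothesis and Claim 1.3 now give $E[S(c')]\ge E[Y(c')]$, where
$$Y(c')=\big(W_{h-1}+2|F(c')|\big)\,I(c')\,1_C\ge0 .$$
Summing over the children of $c$,
$$E[S(c)]\ge E\Big[R(c)+M(c)+\sum_{c'}Y(c')\Big].$$
If $c$ is complete, then some child $c'$ is complete and cleared, and (1) gives $M(c)+Y(c')\ge W_h$. This proves (5). The claim follows by taking $h=\ell$. ⊣

We return to the random oracle. The shares that an adversary mines form a play of the share game. Indeed, on a new query with a well-formed tag, a simulator can draw the first $\nu$ bits itself and make a call exactly when they are all zero. The expected number of calls is at most $p_s$ times the expected number of queries.

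**Claim 1.5.** *Except with probability $2DQ^22^{-\kappa}$, the context $(id)$ is complete for every $id$ whose receipt is accepted.*

*Proof of Claim 1.5.* We exclude two events. The first is that an accepted receipt lists an input that the adversary never queried. This requires guessing a label, so it has probability at most $Q2^{-\kappa}$. The second is that the label of a mined share equals an entry $r_j$ or $x_i$ in the tag of an earlier share. A tag has at most $D$ such entries, so this has probability at most $DQ^22^{-\kappa}$.

Suppose that neither event occurs, and fix an accepted receipt and a height $h>h_0$. By check 3(a), the context $c_{h-1}$ has started.

No leaf of $F(c_{h-1})$ ever obtains an opening to $r_h$. Otherwise, consider the share of that opening that is closest to the root among those mined after the start. Its label is either $r_h$, which appears in the tag of the starting call, or an entry in the tag of its parent share, which was mined before the start. Both possibilities are excluded.

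Checks 3(a) and 3(c) therefore imply that $c_{h-1}$ is cleared. By check 2, $c_{h_0}$ is complete. By induction, so is $c_\ell=(id)$. ⊣

The total payment never exceeds $TQ$. By Claims 1.4 and 1.5, its expectation is at most
$$\frac TW\,E[\text{calls}]+TQ\cdot2DQ^22^{-\kappa}\le E[\text{queries}]+2DTQ^32^{-\kappa}.\qquad\blacksquare$$

**Corollary 1.** *For every sufficiently small $\rho>0$ and every integer $T_0\ge1/\rho$, there is a basket scheme with $T_0\le T\le3T_0$, deviation at most $\rho$, and verification cost $O(\log^4(1/\rho))$. If $T_0\le\rho^{-2}$, the honest miner makes exactly $T$ queries.*

*Proof.* Let $\ell_1=\lceil2\log(1/\rho)\rceil$, and let $D$ be the least power of two with $D\ge2\ell_1$. For small $\rho$, we have $h_0<\ell_1$, $W_{h_0}<1/\rho$, and $4D^22^{-D}\le2^{-D/2}\le\rho^2$. Also, $W_{\ell_1}>\rho^{-2}$.

If $W_{\ell_1}\le T_0$, take $\ell=\ell_1$ and the least $\nu$ with $2^\nu W\ge T_0$. Otherwise, take $\nu=0$ and the least $\ell$ with $W_\ell\ge T_0$; then $W_\ell\le3W_{\ell-1}+1\le3T_0$. In both cases, the result follows from Theorem 1. ∎

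## 5 A Lower Bound on the Verification Cost

A miner can fabricate a stretch of its computation and redo it only if the verifier would notice. Redoing is cheaper near the end of the computation. Consequently, the verifier must inspect the computation at every scale of distance from the end.

**Theorem 2.** *Suppose that a payment scheme has face value $T$, verification cost $k$ and deviation at most $\rho$, and that it is $(5T,\eta)$-tight. Then*
$$k\ge\tfrac14\big\lfloor\log(T/w_0)\big\rfloor,\qquad\text{where }w_0=\lfloor2(k+4\rho T+\eta)\rfloor+1 .$$
*In particular, if $T\ge1/\rho$ and $\eta\le\rho T$, then $k\ge(\frac14-o(1))\log(1/\rho)$ as $\rho\to0$.*

*Proof.* We may assume that $k\le T$. We may also assume that $\mathsf{Mine}$ never repeats an input, since it can answer a repetition from memory and query a new input instead.

Fix $id$ and an integer $w$ with $w_0\le w\le T/2$. Let $I_w=\{T-2w+1,\dots,T-w\}$. Let $\beta_w$ be the probability that, in an honest run, the verifier asks one of the miner's queries with index in $I_w$. Consider the following adversary.

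1. It runs $\mathsf{Mine}(id)$, but answers the queries with index in $I_w$ with its own uniform strings. Let $H'$ be $H$ overwritten by these answers.
2. It runs $\mathsf{Verify}^{H'}$ on the resulting receipt. If no overwritten input is queried, it outputs this receipt.
3. Otherwise, it rewinds $\mathsf{Mine}$ to just after query $T-2w$, completes the run using $H$ and the same coins, and outputs the new receipt.

This adversary makes at most $5T$ queries. By lazy sampling, $H'$ is a uniform oracle that is independent of the miner's coins, and step 1 is an honest run with $H'$. Thus step 3 is reached with probability $\beta_w$.

Let $(\tau',V')$ and $(\tau,V)$ be the cost and payment of the honest runs with $H'$ and $H$, respectively. Each of these four variables has expected distance at most $\rho T$ from $T$. The adversary is paid $V'$ if it stops in step 2, and $V$ otherwise. So its expected payment is at least $T-2\rho T$.

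Step 1 takes at most $T-w+|\tau'-T|$ queries, and step 2 takes at most $k$. Step 3, if reached, takes at most $2w+|\tau-T|$. Tightness gives
$$T-2\rho T\le T-w+k+2w\beta_w+2\rho T+\eta .$$
Since $w\ge w_0$, it follows that $\beta_w\ge\frac14$.

The sets $I_w$ for $w=2^jw_0$, where $0\le j<\lfloor\log(T/w_0)\rfloor$, are disjoint. Hence $k$ is at least the sum of the corresponding $\beta_w$, which proves the first statement. Under the additional hypotheses, $w_0\le(2k+11)\rho T$, and the second statement follows. ∎

## 6 $\Pi_{\mathsf{basket}}$ as an EVP

We use the execution model of [1, 3, 4]. There are $n$ parties and $N$ rounds, and each party makes at most $q$ mining queries per round. All three numbers are polynomial in $\kappa$. As in [4], only mining queries reveal new oracle values, while verification queries test claimed input–output pairs.

The *utility* of a coalition is its rewards in the ledger of an honest party, minus $C_{\mathsf{ro}}$ for each of its mining queries. Let $U^{\max}$ be the largest such utility when the coalition deviates. Let $U^{\min}$ be the smallest one in an independent execution where the coalition follows the protocol and only reorders messages. A protocol is a *$(t,0,\epsilon')$-EVP* if, for every environment and every adversary controlling at most $t$ parties, $U^{\max}\le U^{\min}+\epsilon'$ with overwhelming probability.

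The protocol $\Pi_{\mathsf{basket}}$ differs from FruitChain as follows.

1. Each party mines baskets one after another, without the abort. An identifier consists of the party's address and a counter.
2. In every mining query, $aux$ is the party's current FruitChain instance and nonce. The oracle output has $2\kappa$ further bits, which are used for the fruit and block tests. Fruits and blocks record the tag.
3. Fruits mint no rewards. Receipts are diffused as transactions, and the first valid receipt for $id$ in the ledger mints $WR_s$ for the party named in $id$. Here $R_s$ is the reward per share.

Every query is thus a fruit and block mining attempt, and $p_f$ can now be chosen without regard to the variance of the rewards.

**Theorem 3.** *Assume that (i) $p_sR_s\ge C_{\mathsf{ro}}$; (ii) $D=\omega(\log\kappa)$ and $T$ is polynomial in $\kappa$; and (iii) when all parties follow the protocol, with messages possibly reordered, every valid receipt diffused by round $N-\Delta$ is in every party's final ledger with overwhelming probability. Then $\Pi_{\mathsf{basket}}$ is an $(n-1,0,\epsilon')$-EVP for the above utility, where*
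$$\epsilon'=WR_s\Big(3\log\kappa\sqrt{nqN/T}+2\log^2\kappa+n\Big)+nq\Delta p_sR_s .$$

The error is a vanishing fraction of the total rewards $nqNp_sR_s$ once $N\gg(T/q)\log^2\kappa+\Delta$.

*Proof.* Let the coalition have $t$ parties, and put $\mu=tqN/T$ and $\lambda=\log^2\kappa$. Honest parties mine only under their own identifiers. Up to a negligible probability, every verification query on an input that has not been mined fails. So the shares under the coalition's identifiers form a play of the share game. As in Claim 1.5, with overwhelming probability only complete identifiers are paid.

We now turn Claim 1.4 into a tail bound. For a sequence $\sigma$ of calls and answers under one identifier, define
$$g(\sigma)=\sup E\big[W\cdot1_{\text{complete at the end}}-\text{number of further calls}\big],$$
where the supremum is over all strategies that continue $\sigma$ with a bounded number of calls. Then $0\le g\le W$, and $g=W$ if the identifier is complete. By Claim 1.4, $g=0$ on the empty sequence. Any one call can be the first step of a continuation, so it raises $g$ by at most $1$ in expectation.

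Fix $z\in(0,1]$, and consider the product of $1+zg(\sigma_{id})/W$ over the coalition's identifiers. It is initially $1$. A mining query changes at most one factor, and it produces a call with probability at most $p_s$. Hence it multiplies the expected product by at most $1+z/T$.

Let $B_j$ be the number of complete identifiers after $j$ mining queries of the coalition, or at the end if it makes fewer. We obtain $E[(1+z)^{B_j}]\le e^{zj/T}$. Take $z=\min\{1,\sqrt{\lambda/\mu}\}$. By Markov's inequality and $\ln(1+z)\ge z/(1+z)$, except with probability $e^{-\lambda}$,
$$B_j\le(1+z)\big(j/T+\lambda/z\big)\le j/T+2\sqrt{\lambda\mu}+2\lambda .$$
A union bound over $j\le tqN$, together with assumption (i), shows that with overwhelming probability,
$$U^{\max}\le tqN(p_sR_s-C_{\mathsf{ro}})+WR_s\big(2\sqrt{\lambda\mu}+2\lambda\big).$$

Suppose now that the coalition follows the protocol. By the Chernoff bounds, with overwhelming probability it mines at least $tq(N-\Delta)p_s-W\sqrt{\lambda\mu}$ shares in the first $N-\Delta$ rounds. Fewer than $tW$ of them belong to baskets that are unfinished at that point. By Theorem 1(i) and assumptions (ii) and (iii), all finished baskets are paid with overwhelming probability. Thus
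$$U^{\min}\ge tqN(p_sR_s-C_{\mathsf{ro}})-tq\Delta p_sR_s-WR_s\big(\sqrt{\lambda\mu}+t\big).$$
Subtracting the two bounds and using $t\le n$ proves the theorem. ∎

## 7 Discussion

FruitChain's verification cost of about $\rho^{-2}$ per miner and payment period comes from validating every rewarded solution. Theorems 1 and 2 place the best possible cost between the orders $\log(1/\rho)$ and $\log^4(1/\rho)$. The correct exponent remains open.

Our construction is not practical as it stands. With the stated constants, the bound on the size of a receipt falls below the size of its basket only for baskets of about $10^9$ shares. The miner stores the whole basket and is paid only when it is finished. Also, the oracle outputs have $O(\kappa+\nu+D^3)$ bits and, as in [1], all queries cost the same.

Finally, we do not remove the incentive to pool that was identified in [1]. Miners can still share the cost of following the chain and of validating transactions and receipts, and Theorem 3 does not charge for these tasks. What we show is that steadier rewards need only add a polylogarithmic amount per receipt to this shareable cost.

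## References

[1] A.-P. Stouka and T. Zacharias. On the (de)centralization of FruitChains. *IEEE CSF*, 2023. arXiv:2307.12422.

[2] R. Pass and E. Shi. FruitChains: A fair blockchain. *PODC*, 2017.

[3] A. Kiayias and A.-P. Stouka. Coalition-safe equilibria with virtual payoffs. *AFT*, 2021. arXiv:2001.00047.

[4] J. Garay, A. Kiayias and N. Leonardos. The Bitcoin backbone protocol: Analysis and applications. *EUROCRYPT*, 2015.

[5] G. Bissias and B. N. Levine. Bobtail: Improved blockchain security with low-variance mining. *NDSS*, 2020. arXiv:1709.08750.

[6] A. Back. Hashcash: A denial of service counter-measure. Manuscript, 2002.

[7] F. Coelho. An (almost) constant-effort solution-verification proof-of-work protocol based on Merkle trees. *AFRICACRYPT*, 2008.

[8] Fast deterministically safe proof-of-work consensus. arXiv:2512.19968, 2025.

[9] P. Chaidos, A. Kiayias, L. Reyzin and A. Zinovyev. Approximate lower bound arguments. *EUROCRYPT*, 2024.

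[10] L. Luu, Y. Velner, J. Teutsch and P. Saxena. SmartPool: Practical decentralized pooled mining. *USENIX Security*, 2017.

[11] P. D. Azar and S. Micali. Rational proofs. *STOC*, 2012.

[12] N. Döttling, S. Garg, G. Malavolta and P. N. Vasudevan. Tight verifiable delay functions. *SCN*, 2020.

[13] M. Mahmoody, C. Smith and D. J. Wu. Can verifiable delay functions be based on random oracles? *ICALP*, 2020.

[14] StarkWare. ethSTARK documentation. IACR ePrint 2021/582.

## A Chernoff Bounds

Let $X$ be a sum of independent $\{0,1\}$-valued random variables, with $0<E[X]\le\bar\mu$. For every $x>0$,
$$\Pr\big[X\le E[X]-x\big]\le e^{-x^2/(2\bar\mu)}\qquad\text{and}\qquad\Pr[X\ge2\bar\mu]\le e^{-\bar\mu/3}.$$
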